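# Amplifying Low Rank Corrections by Re-Rounding: An Exact Law for Alternating Low Rank and Low Precision Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression methods such as CALDERA and LoftQ write a weight matrix as $W\approx Q+LR$ by alternating between rounding and low-rank fitting. Existing guarantees describe one iteration, and say of the later ones only that they do no harm. This work determines what the later iterations gain. The setting is a fixed scalar codebook, a diagonal Hessian, and large weight matrices consisting of i.i.d. noise plus a low-rank signal. It is shown that $T$ iterations remove $(1-(1-p)^{2T-1})/p$ times as much error as the first, where $p$ is an explicit constant of the quantizer. This requires the first correction to be delocalized, which is proved for the identity Hessian and ranks up to $n^{1/2-c}$. The limiting factor $1/p$ is optimal among all delocalized corrections. It is also attained with a single SVD: fit the rounding error, multiply the fit by $1/p$, and round again. For Gaussian weights and the optimal 2-bit codebook, $1/p\approx 8.5$. Finally, a sharp threshold is derived below which the decomposition ignores a low-rank component of $W$, even when that component is an outlier in the spectrum of $W$.

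## 1 Introduction

The memory footprint of a Large Language Model (LLM) is dominated by its weight matrices. A popular way to compress $W\in\mathbb R^{n\times d}$ is to store a coarsely quantized backbone $Q$ together with a correction $LR$ of rank $k$. CALDERA, due to Saha, Sagan, Srivastava, Goldsmith and Pilanci [1], computes this decomposition by quantizing $W-LR$, refitting $LR$ to $W-Q$, and repeating.

The experiments in [1] use fifteen outer iterations, whereas its error bound is proved for the first iterate. This leaves a basic question open: *what do the other iterations gain, and what do they converge to?*

One might expect little, since the first iteration has already removed the top singular components of the rounding error. It turns out that re-rounding puts most of these components back, without increasing the error. The next iteration then removes the same components again. The gains form a geometric series, whose sum can be many times its first term.

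### 1.1 Significance and Related Works

**Low-Precision plus Low-Rank Decompositions**: The alternating scheme appears in LoftQ [2] and LQ-LoRA [3]. For a frozen backbone, the best correction is known in closed form [1, 4]. LoRaQ [5] optimizes the factors by gradient descent, and BiLoCo [6] uses binary factors. The results below improve on the error reduction of the best frozen-backbone correction by the factor $1/p$, with the same rank and codebook.

**Error Bounds**: The closest theoretical work is that of Zhang and Saab [7]. They give a one-pass algorithm whose error depends on the trailing singular values of the calibration matrix, worst-case lower bounds, and a refinement loop that cannot increase the error. Further lower bounds appear in [8]. These results cover general Hessians, which the present work does not. However, the upper and lower bounds of [7] match only up to multiplicative factors in the total error. They therefore leave undetermined the contribution of the correction, which here has relative size $k/n$. The present work obtains its exact leading constant at every fixed iteration, together with a matching converse for delocalized corrections.

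**Linearization of Nonlinear Maps**: The constant $1-p$ is the average slope of the quantizer, known for Gaussian inputs as the Bussgang gain [9]. Quadratic expansions of a quantization loss in fixed dimension go back to Pollard [10]. Reducing a nonlinear spiked model to a linear one is a known principle in low-rank estimation [11, 12], and Feldman [13] treats discontinuous entrywise maps. The step needed here is a linearization that holds *uniformly* over low-rank shifts, because the iterates depend on the noise. Over-relaxation is a standard accelerator for alternating methods [14]. In the present problem, one over-relaxed step of the right length suffices.

## 2 Problem Formulation

For calibration data $X\in\mathbb R^{m\times d}$, let $H=\frac1mX^\top X$ and $\langle A,A'\rangle_H=\mathrm{Tr}(AHA'^\top)$. The problem posed in [1] is to minimize $\|W-Q-C\|_H^2$, where $C=LR$ has rank at most $k$ and the entries of $Q$ lie in a codebook.

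Fix a codebook $c_1<\dots<c_N$ with thresholds $\tau_l=(c_l+c_{l+1})/2$. Let $q(x)$ be the codeword nearest to $x$, and let $e(x)=x-q(x)$. Both maps act entrywise on matrices. Throughout, $n\to\infty$, $d/n\to\gamma\in(0,\infty)$, $k=o(n)$, and
$$\nu\triangleq\sqrt{k(n+d)}.$$
Asymptotic statements hold in probability (App. A). The following are assumed.

- **(A1)** $H$ is diagonal, with entries in a fixed compact subset of $(0,\infty)$.
- **(A2)** $W=S+Z$, where $S$ is deterministic, $\mathrm{rank}(S)\le k$, $\|S\|_F=O(\nu)$ and $\|S\|_{\max}=o(1)$.
- **(A3)** The entries of $Z$ are i.i.d. copies of a fixed subgaussian variable $z$ with $\mathbb E\,e(z)=0$. Its density $f$ is continuous at every threshold and positive at one of them.

The condition $\mathbb E\,e(z)=0$ holds, for example, when the law and the codebook are symmetric. The quantizer enters the results through two numbers,
$$v\triangleq\mathbb E\,e(z)^2>0,\qquad p\triangleq 1-\sum_l(c_{l+1}-c_l)f(\tau_l)<1. \tag{1}$$

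Let $P_k(A)$ denote a best rank-$k$ approximation of $A$ in $\|\cdot\|_H$. For diagonal $H$, the LDLQ quantizer used in [1] has no error feedback. With nearest rounding and high-precision factors, the outer loop of CALDERA is therefore
$$C_0=0,\qquad Q_{t+1}=q(W-C_t),\qquad C_{t+1}=P_k(W-Q_{t+1}). \tag{2}$$
For $H=I$, this is also the iteration of LoftQ with a fixed codebook.

Progress is measured against the plain rounding error $E\triangleq e(W)$. The *gain* after $T$ iterations, and the gain of a correction $C$ paired with its best backbone, are
$$G_T\triangleq\|E\|_H^2-\|W-Q_T-C_T\|_H^2,\qquad G(C)\triangleq\|E\|_H^2-\|e(W-C)\|_H^2 .$$
Solving the joint problem over $Q$ and $C$ is the same as maximizing $G(C)$. The first iterate is $C_1=P_k(E)$. Its gain $G_1=\|C_1\|_H^2$ is the largest possible while the backbone is frozen at $q(W)$.

A matrix $C$, which may depend on $W$, is called **delocalized** if $\|C\|_F=O(\nu)$ and
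$$\mathrm{tail}_\mu(C)\triangleq\Big(\sum_{i,j}C_{ij}^2\,\mathbf 1\{|C_{ij}|>\mu\}\Big)^{1/2}=o(\nu)\quad\text{for every fixed }\mu>0 .$$
The root-mean-square entry of such a matrix is $O(\sqrt{k/n})$. The second condition only forbids placing a constant share of its energy on entries of constant size.

## 3 Proposed Algorithm: Over-Relaxed Decomposition

Subtracting a small $s$ from $z$ changes $e(z)$ by $-s$, unless a threshold is crossed. A crossing is rare, but it moves the error by a whole quantization step in the opposite direction. By (1), the average change is only $-ps$. This suggests that, in low-rank directions, $e(W-C)$ behaves like $E-pC$. When $p>0$, cancelling the top components of $E$ then calls for $C=P_k(E)/p$.

> **Algorithm 1: Over-relaxed decomposition**
>
> **Input**: matrix $W$, Hessian $H$, rank $k$, quantizer $q$, constant $p>0$.
>
> 1. Round: $E\leftarrow W-q(W)$.
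> 2. Fit and rescale: $LR\leftarrow P_k(E)/p$.
> 3. Round again: $Q\leftarrow q(W-LR)$.
>
> **Return** $Q,L,R$.

**Role of the Second Rounding**: Without step 3, the gain would be $(2/p-1/p^2)G_1$, which is negative for $p<1/2$.

**Computational Complexity**: Alg. 1 uses one truncated SVD and two rounding passes. By Thm. 4.1, the loop (2) needs on the order of $1/p$ SVDs to reach a comparable gain.

**Low-Precision Factors**: Step 2 may use any delocalized rank-$k$ fit $C'$ of $E$, including one with quantized factors. By Thm. 4.2, the gain of $C'/p$ is $1/p$ times the frozen-backbone gain of $C'$, up to $o(\nu^2)$.

## 4 Approximation Error Analysis

The first result describes the trajectory of the loop. Under (A1)–(A3), $G_1$ is of order $\nu^2$ (App. B.2).

**Theorem 4.1 (Gain of the outer iterations).** *Suppose $C_1$ is delocalized. For every fixed $T\ge1$, the iterates of (2) satisfy*
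$$\|C_T-m_TC_1\|_F=o(\nu),\quad\text{where } m_T\triangleq\sum_{j=0}^{T-1}(1-p)^j,$$
*and*
$$\frac{G_T}{G_1}\;\longrightarrow\;\sum_{j=0}^{2T-2}(1-p)^j .$$
*The limit equals $\big(1-(1-p)^{2T-1}\big)/p$ if $p\ne0$, and $2T-1$ if $p=0$.*

To leading order, the later iterations find no new subspace. They only rescale the first correction. The next result shows that no delocalized choice does better.

**Theorem 4.2 (Optimal gain).** *Suppose $p>0$.*

*(i) Every delocalized $C$ of rank at most $k$ satisfies*
$$G(C)=p\Big(\|E/p\|_H^2-\|E/p-C\|_H^2\Big)+o(\nu^2)\;\le\;(1+o(1))\,\frac{G_1}{p}.$$
*If $C_1$ is delocalized, Alg. 1 attains this bound.*

*(ii) Suppose also that $\mathbb E\,e(z-s)^2>v$ for all $s\ne0$. Then the supremum of $G(C)$ over all $C$ of rank at most $k$ is $O(G_1)$, and all such $C$ with $G(C)\ge0$ satisfy $\|C\|_F=O(\nu)$.*

Part (i) reduces the joint discrete problem to a low-rank approximation of the single matrix $E/p$. Both steps of (2) are exact minimizations, so $G_T$ is nondecreasing. In the setting of Thm. 4.1, the loop therefore reaches a gain of at least $(1-o(1))G_1/p$ whenever $T\to\infty$.

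The hypothesis on $C_1$ can be inspected after one SVD. For whitened calibration data it can be proved.

**Theorem 4.3 (Delocalization).** *Suppose $H=I$, $k\le n^\alpha$ for a fixed $\alpha<1/2$, and $\|S\|_{\max}\le n^{o(1)}\sqrt{k/n}$. Then $C_1$ is delocalized.*

Two consequences follow. The first concerns weights with no low-rank structure.

**Corollary 4.4 (Unstructured weights).** *In the setting of Thm. 4.3, let $S=0$ and $p>0$. The optimal delocalized gain is*
$$(1+o(1))\,\frac vp\,k\big(\sqrt n+\sqrt d\big)^2 .$$
*If $z\sim\mathcal N(0,\sigma^2)$ and the codebook minimizes $v$ among $N$-point codebooks, then $p=v/\sigma^2$ and Thm. 4.2(ii) applies. The gain is then $(1+o(1))\,\sigma^2k(\sqrt n+\sqrt d)^2$, for every $N\ge2$.*

In the Gaussian case, the gain thus equals the energy of the top $k$ singular components of $W$ itself, however small the rounding error is. The second consequence determines when low-rank structure in $W$ is used.

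**Corollary 4.5 (Threshold for low-rank structure).** *Let $H=I$, $p>0$ and $k$ be fixed. Let $S=\theta(nd)^{1/4}uw^\top$, where $\theta>0$ and the unit vectors $u,w$ are uniform and independent of each other and of $Z$. Put $\theta_*=\sqrt v/p$. The optimal delocalized gain is*
$$\frac vp\,k\big(\sqrt n+\sqrt d\big)^2+p\sqrt{nd}\;\frac{(\theta^2-\theta_*^2)_+^2}{\theta^2}+o(n).$$
*Every delocalized $C$ of rank at most $k$ that attains it up to $o(n)$ satisfies*
$$\frac{\langle S,C\rangle}{\|S\|_F^2}\longrightarrow\Big(1-\frac{\theta_*^4}{\theta^4}\Big)_+ .$$
*For the iterate $C_T$, this limit is multiplied by $1-(1-p)^T$.*

In the Gaussian case of Cor. 4.4, $S$ creates an outlier in the spectrum of $W$ once $\theta>\sigma$, while $\theta_*=\sigma/\sqrt p$. Between these two values, an SVD of $W$ detects $S$, but every optimal delocalized correction is asymptotically orthogonal to it.

### 4.1 Analysis Outline

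The main difficulty is that $e$ is discontinuous and the corrections depend on $Z$. The averaging argument of §3 must therefore hold for all low-rank shifts at once. Write $\|A\|_{(k)}=(\sum_{i\le k}\sigma_i^2(A))^{1/2}$.

**Lemma 4.6 (Uniform linearization).** *For every $K\ge1$ and $\epsilon>0$, there are constants $\mu,K_\mu>0$ such that the following holds with probability tending to one. All $A$ with $\mathrm{rank}(A)\le2k$ and $\|A\|_F\le K\nu$ satisfy*
$$\|e(Z-A)-e(Z)+pA\|_{(k)}\le\epsilon\nu+K_\mu\,\mathrm{tail}_\mu(A).$$

The proof, in App. B, uses the monotonicity of $q$ to bound the discontinuous remainder by a Lipschitz process, to which chaining applies. The lemma turns (2) into the recursion $C_{t+1}\approx P_k(E+(1-p)C_t)$. Although $E$ need not have a spectral gap, the term $(1-p)C_t$ makes this projection stable (App. C.1).

Thm. 4.3 is proved by inflating a few rows of $E$. Doing so would raise the top singular values if $C_1$ were concentrated on those rows, and a resolvent bound shows that it does not (App. C.3).

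## 5 Numerical Illustration

Table 1 evaluates the limits for Gaussian weights and optimal $B$-bit codebooks, using the distortions tabulated by Max [15]. The entries are values of the formulas, and no experiments were run.

**Table 1**: Limiting quantities for Gaussian weights.

| $B$ | $p$ | $G_{15}/G_1$ | Optimal factor $1/p$ | Iterations to reach 90% of $G_1/p$ | $\theta_*/\sigma$ |
|---|---|---|---|---|---|
| 1 | 0.3634 | 2.75 | 2.75 | 4 | 1.66 |
| 2 | 0.1175 | 8.28 | 8.51 | 10 | 2.92 |
| 3 | 0.03454 | 18.5 | 29.0 | 34 | 5.38 |
| 4 | 0.00950 | 25.5 | 105 | 122 | 10.3 |

At two bits, an analysis of the first iterate accounts for about 12% of the limiting gain, and fifteen iterations collect 97% of it.

## 6 Conclusions

The outer loop of a low-precision plus low-rank decomposition was analyzed for scalar codebooks and diagonal Hessians. Its gains were shown to form a geometric series governed by the average slope of the quantizer. The sum of this series is the optimal gain among delocalized corrections, and one rescaled SVD attains it. The gain is present even when the weights have no low-rank structure, and such structure contributes only above an explicit threshold.

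## A Notations

For a random quantity, $O(a_n)$ means a bound by a constant times $a_n$ with probability tending to one, and $o(a_n)$ means that the ratio to $a_n$ tends to zero in probability. The symbol $\lesssim$ hides constants that depend only on the codebook, the law of $z$, $\gamma$, and the bounds in (A1). The subgaussian norm is $\|\cdot\|_{\psi_2}$. The rows of $A$ indexed by $I$ form $A_I$, and $E_0\triangleq e(Z)$. The entries of $E_0$ are i.i.d., centered and subgaussian, with variance $v$.

The norm $\|A\|_{(k)}$ is the maximum of $\langle A,V\rangle$ over $V$ of rank at most $k$ with $\|V\|_F=1$. It satisfies
$$\sqrt{k/d}\,\|A\|_F\le\|A\|_{(k)}\le\|A\|_F,\qquad \langle A,V\rangle\le\sqrt2\,\|A\|_{(k)}\|V\|_F\ \text{ if }\mathrm{rank}(V)\le2k. \tag{3}$$
Since $|x+y|\le2\max(|x|,|y|)$,
$$\mathrm{tail}_{2\mu}(A+A')\le2\,\mathrm{tail}_\mu(A)+2\,\mathrm{tail}_\mu(A'). \tag{4}$$
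In particular, delocalization is preserved under fixed linear combinations and under perturbations of Frobenius norm $o(\nu)$.

## B Linearization of the Rounding Error

### B.1 Proof of Lemma 4.6

**Scalar remainder**: Define
$$\xi(z,s)\triangleq e(z-s)-e(z)+ps=q(z)-q(z-s)-(1-p)s .$$
By (1) and the continuity of $f$ at the thresholds,
$$\mathbb E\,\xi(z,s)=\sum_l(c_{l+1}-c_l)\int_{\tau_l}^{\tau_l+s}f(x)\,dx-(1-p)s=o(s)\quad\text{as }s\to0. \tag{5}$$
Hence $b\triangleq\sup_{0<|s|\le2\mu}|\mathbb E\,\xi(z,s)/s|$ tends to zero with $\mu$. For $|s|\le2\mu$,
$$|\xi(z,s)|\le\ell(z)\triangleq2\mu(1-p)+(c_N-c_1)\,\mathbf 1\{\min_l|z-\tau_l|\le2\mu\}.$$
For small $\mu$, one has $\mathbb E\,\ell(z)\lesssim\mu$. As $\mu\to0$, the variable $\ell(z)$ stays bounded and tends to zero almost surely. By dominated convergence, $a\triangleq\|\ell(z)\|_{\psi_2}$ also tends to zero.

The function $s\mapsto\xi(z,s)+(1-p)s$ is nondecreasing. Integrating it from $x$ to $x+y$ gives, for $y$ of either sign,
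$$y\,\xi(z,x)\le\int_x^{x+y}\xi(z,s)\,ds+\frac{1-p}{2}\,y^2. \tag{6}$$

**Clipping**: Let $\bar A$ be $A$ with its entries clipped to $[-\mu,\mu]$, and let $K_\mu=(c_N-c_1)/\mu+1-p$. Clipping an entry changes $\xi$ by at most $K_\mu|A_{ij}|$. Therefore
$$\|\xi(Z,A)-\xi(Z,\bar A)\|_F\le K_\mu\,\mathrm{tail}_\mu(A),$$
and it remains to show that $\sup_A\|\xi(Z,\bar A)\|_{(k)}\le\epsilon\nu$.

Let $\mathcal V$ be a $\frac14$-net of the matrices with rank at most $k$ and unit Frobenius norm, with $\log|\mathcal V|\lesssim\nu^2$ (Lemma D.1). By (3), $\|\cdot\|_{(k)}\le2\max_{V\in\mathcal V}\langle\cdot,V\rangle$. Fix $V\in\mathcal V$, $\delta\in(0,1)$ and $u>0$. Call $(i,j)$ *heavy* if $\delta\nu|V_{ij}|>\mu$, and *light* otherwise.

**Heavy entries**: For every $A$, these contribute at most $\sum_{\rm heavy}|V_{ij}|\,\ell(Z_{ij})$ to $\langle\xi(Z,\bar A),V\rangle$. Since $\sum_{\rm heavy}|V_{ij}|\le\delta\nu/\mu$, this sum has mean $\lesssim\delta\nu$. Its centered version has $\psi_2$-norm $\lesssim a$. It is therefore $\lesssim\delta\nu+au$ with probability at least $1-2e^{-u^2}$.

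**Light entries**: Let $D_{ij}=\delta\nu V_{ij}$ on light entries and $D_{ij}=0$ elsewhere. Then $\|D\|_{\max}\le\mu$ and $\|D\|_F\le\delta\nu$. By (6),
$$\sum_{\rm light}V_{ij}\,\xi(Z_{ij},\bar A_{ij})\le\frac{\Xi(A)}{\delta\nu}+\frac{1-p}{2}\,\delta\nu,\qquad \Xi(A)\triangleq\sum_{i,j}\int_{\bar A_{ij}}^{\bar A_{ij}+D_{ij}}\xi(Z_{ij},s)\,ds .$$
All limits of integration lie in $[-2\mu,2\mu]$. This has three consequences.

- The mean satisfies $|\mathbb E\,\Xi(A)|\le b\sum_{i,j}|D_{ij}|(|\bar A_{ij}|+|D_{ij}|)\le2bK\nu^2$.
- At the origin, $\|\Xi(0)-\mathbb E\,\Xi(0)\|_{\psi_2}\lesssim a\nu$.
- Replacing $A$ by $A'$ changes the $(i,j)$ term by at most $2\ell(Z_{ij})|A_{ij}-A'_{ij}|$. The terms are independent, so the increments of $\Xi-\mathbb E\,\Xi$ have $\psi_2$-norm $\lesssim a\|A-A'\|_F$.

By Lemma D.1, $\sup_A\Xi(A)\lesssim K(a+b)\,\nu(\nu+u)$ with probability at least $1-4e^{-u^2}$.

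**Union bound**: Take $u$ to be a constant multiple of $\nu$, large enough that $|\mathcal V|e^{-u^2}\to0$. With probability tending to one,
$$\sup_A\|\xi(Z,\bar A)\|_{(k)}\lesssim\Big(\delta+\frac{K(a+b)}{\delta}\Big)\nu .$$
Choosing first $\delta$ and then $\mu$ small enough completes the proof. ∎

### B.2 Quadratic Expansion of the Gain

**Lemma B.1.** *One has $\|E-E_0-pS\|_{(k)}=o(\nu)$, and $\|E\|_{(k)}^2$ and $G_1$ are both of order $\nu^2$. Every delocalized $C$ of rank at most $k$ satisfies*
$$\sup_{0\le s\le1}\|e(W-sC)-E+psC\|_{(k)}=o(\nu), \tag{7}$$
$$G(C)=2\langle E,C\rangle_H-p\|C\|_H^2+o(\nu^2). \tag{8}$$

*Proof.* Note that $W-sC=Z-(sC-S)$. The matrix $sC-S$ has rank at most $2k$ and norm $O(\nu)$. By (4), its tails are $o(\nu)$ uniformly in $s\in[0,1]$. Since $\epsilon$ in Lemma 4.6 is arbitrary,
$$\sup_{0\le s\le1}\|e(W-sC)-E_0+p(sC-S)\|_{(k)}=o(\nu).$$
The case $s=0$ is the first claim, and subtracting it gives (7).

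By Lemma D.3, $\|E_0\|_{(k)}\le\sqrt k\,\sigma_1(E_0)=O(\nu)$, so $\|E\|_{(k)}=O(\nu)$. By the first claim and (3), $\|E-E_0\|_F=o(n)$. Hence $\|E\|_F^2=(1+o(1))ndv$, and (3) gives $\|E\|_{(k)}\gtrsim\nu$. By (A1), $G_1=\|EH^{1/2}\|_{(k)}^2$ has the same order as $\|E\|_{(k)}^2$.

Finally, $e(x)^2$ is the squared distance to the codebook. It is locally Lipschitz, with derivative $2e(x)$ away from the thresholds. Thus
$$G(C)=2\int_0^1\langle e(W-sC),\,CH\rangle\,ds .$$
The matrix $CH$ has rank at most $k$ and norm $O(\nu)$, so (7) yields (8). ∎

## C Derivations of the Main Results

### C.1 Proof of Thm. 4.1

The following deterministic lemma replaces a spectral gap assumption.

**Lemma C.1.** *Let $\omega>0$, let $\Omega$ be any matrix, and let $C=P_k(E+\omega C_1+\Omega)$. Then*
$$\|C-(1+\omega)C_1\|_H\le2\sqrt2\,(1+1/\omega)\,\|\Omega H^{1/2}\|_{(k)} .$$

*Proof.* Put $A=E+\omega C_1$ and $\Delta=C-(1+\omega)C_1$. Expanding the squares shows that, up to a term independent of $Y$,
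$$\|A-(1+\omega)Y\|_H^2=(1+\omega)\big(\|E-Y\|_H^2+\omega\|C_1-Y\|_H^2\big).$$
Compare $Y=C/(1+\omega)$ with $Y=C_1$. Since $C_1$ is a best rank-$k$ approximation of $E$,
$$\|A-C\|_H^2-\|A-(1+\omega)C_1\|_H^2\ge\frac{\omega}{1+\omega}\|\Delta\|_H^2 .$$
Since $C$ is a best rank-$k$ approximation of $A+\Omega$, the left side is at most $2\langle\Omega,\Delta\rangle_H$. By (3), this is at most $2\sqrt2\,\|\Omega H^{1/2}\|_{(k)}\|\Delta\|_H$. ∎

**Iterates**: The claim $\|C_t-m_tC_1\|_F=o(\nu)$ is trivial for $t=1$. Assume it for some $t\ge1$. Then $C_t$ is delocalized, and (7) gives
$$W-Q_{t+1}=C_t+e(W-C_t)=E+(1-p)m_tC_1+\Omega,\qquad\|\Omega\|_{(k)}=o(\nu).$$
Apply Lemma C.1 with $\omega=(1-p)m_t>0$. Since $1+\omega=m_{t+1}$, the claim follows for $t+1$.

**Gains**: Let $t\ge1$ and $\Delta_t=C_{t+1}-C_t$. Since $W-Q_{t+1}-C_{t+1}=e(W-C_t)-\Delta_t$,
$$G_{t+1}=G(C_t)+2\langle e(W-C_t),\Delta_t\rangle_H-\|\Delta_t\|_H^2. \tag{9}$$
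One has $\langle E,C_1\rangle_H=\|C_1\|_H^2=G_1$. For $j\in\{t,t+1\}$, the matrix $C_j-m_jC_1$ has rank at most $2k$, so (3) gives $\langle E,C_j\rangle_H=m_jG_1+o(\nu^2)$. By (8) and the identity $1-pm_t=(1-p)^t$,
$$G(C_t)=m_t\big(1+(1-p)^t\big)G_1+o(\nu^2)=G_1\sum_{j=0}^{2t-1}(1-p)^j+o(\nu^2).$$
Moreover, $\Delta_t$ has rank at most $2k$ and lies within $o(\nu)$ of $(1-p)^tC_1$. By (7) and (3), the last two terms of (9) sum to
$$2\langle E-pC_t,\Delta_t\rangle_H-\|\Delta_t\|_H^2+o(\nu^2)=(1-p)^{2t}G_1+o(\nu^2).$$
Adding the two contributions and setting $T=t+1$ proves the theorem. ∎

### C.2 Proof of Thm. 4.2

**Part (i)**: Completing the square in (8) gives the identity. Its main term is maximized over rank-$k$ matrices by $C_1/p$, with value $G_1/p$. If $C_1$ is delocalized, the identity applies to $C_1/p$, and the gain of Alg. 1 is $G(C_1/p)$.

**Part (ii)**: Let $\phi(s)=\mathbb E\,e(z-s)^2-v$. Then $\phi'(s)=-2\,\mathbb E\,e(z-s)$, so (5) and (A3) give $\phi(s)/s^2\to p$ as $s\to0$. Also, $\phi(s)/s^2\to1$ as $|s|\to\infty$. Since $\phi$ is continuous and positive away from zero, $\phi(s)/s^2$ lies between two positive constants.

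For $A$ of rank at most $2k$, define $\Gamma(A)=\|e(Z-A)\|_H^2-\|E_0\|_H^2$. For some constant $c>0$,
$$2c\|A\|_F^2\le\mathbb E\,\Gamma(A)\lesssim\|A\|_F^2 .$$
Next,
$$e(z-s)^2-e(z-s')^2=2\int_s^{s'}e(z-x)\,dx,\qquad |e(z-x)-\mathbb E\,e(z-x)|\le|z-\mathbb Ez|+c_N-c_1 .$$
The increments of $\Gamma-\mathbb E\,\Gamma$ therefore have $\psi_2$-norm $\lesssim\|A-A'\|_F$.

For each integer $j\ge0$, apply Lemma D.1 with radius $r_j=2^j\nu$ and $u=2^{j/2}\nu$. The failure probabilities sum to $o(1)$. Outside these events,
$$\sup_{\|A\|_F\le r_j}|\Gamma(A)-\mathbb E\,\Gamma(A)|\lesssim2^{-j/2}r_j^2\quad\text{for all }j .$$
On the shell $r_{j-1}<\|A\|_F\le r_j$, this deviation is at most $c\|A\|_F^2$ once $j$ exceeds a constant. For smaller $j$, it is $O(\nu^2)$. Hence $\Gamma(A)\ge c\|A\|_F^2-O(\nu^2)$ uniformly in $A$, and $\Gamma(-S)=O(\nu^2)$. Uniformly over $C$ of rank at most $k$,
$$G(C)=\Gamma(-S)-\Gamma(C-S)\le O(\nu^2)-c\|C-S\|_F^2 .$$
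Both assertions follow. ∎

### C.3 Proof of Thm. 4.3

**Reduction to a few rows**: Fix $\beta\in(\alpha+\frac12,1)$ and $\mu>0$. From the SVD $C_1=U\Sigma V^\top$, set $L=U\Sigma^{1/2}$ and $R=\Sigma^{1/2}V^\top$. Then
$$\|L\|_F^2=\|R\|_F^2\le\sqrt k\,\|C_1\|_F=O(k\sqrt n).$$
With probability tending to one, at most $n^\beta$ rows of $L$ and at most $n^\beta$ columns of $R$ have squared norm above $\mu$. By Cauchy–Schwarz, every entry of $C_1$ exceeding $\mu$ in magnitude lies in one of these rows or columns. The assumptions are invariant under transposition, so it suffices to prove
$$\max_{|I|\le n^\beta}\|(C_1)_I\|_F=o(\nu). \tag{10}$$

Fix $\epsilon>0$ and $1<\kappa<1+\gamma^{-1/2}$. Let $Y=E_0+pS$. For a set $I$, let $Y^\circ$ be $Y$ with the rows in $I$ set to zero. Let $Y^\kappa$ be $Y$ with these rows replaced by $\sqrt\kappa\,(E_0)_I$. It is claimed that, with probability tending to one,
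$$\sigma_i^2(Y^\kappa)\le\sigma_i^2(Y^\circ)+\epsilon n\quad\text{for all }|I|\le n^\beta\text{ and }i\le k. \tag{11}$$

**A trace bound**: Fix $I$ and $i$, and put $\lambda=\sigma_i^2(Y^\circ)+\epsilon n$. Let $w_1,\dots,w_d$ be a full set of right singular vectors of $Y^\circ$, with singular values padded by zeros if necessary. Define
$$\Psi=\sum_{j\ge i}\frac{w_jw_j^\top}{\lambda-\sigma_j^2(Y^\circ)},\qquad\text{so that}\quad\|\Psi\|_2\le\frac1{\epsilon n},\quad\|\Psi\|_F^2\le\frac{d}{\epsilon^2n^2}.$$
The matrix $Y^\circ-E_0$ has rank at most $k+n^\beta=o(n)$. By Lemma D.3, the empirical law of $x_j=\sigma_j^2(Y^\circ)/(nv)$ converges to the Marchenko–Pastur law $\rho$, uniformly in $I$. Since $k=o(n)$, it follows that $\lambda\ge nvx_+$ for all $I$ and $i$ with probability tending to one, where $x_+$ is the upper edge of $\rho$. Consequently,
$$v\,\mathrm{Tr}\,\Psi\le\frac1n\sum_{j=1}^d\frac1{\max(x_+-x_j,\ \epsilon/v)}\le\gamma\int\frac{d\rho(x)}{x_+-x}+o(1)=\frac{\sqrt\gamma}{1+\sqrt\gamma}+o(1).$$
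By the choice of $\kappa$, there is a $\delta\in(0,\frac13)$ such that, with probability tending to one, $\kappa v\,\mathrm{Tr}\,\Psi\le1-3\delta$ for all $I$ and $i$.

**Adding the inflated rows**: For fixed $I$ and $i$, condition on a value of $Y^\circ$ for which this trace bound holds. The block $(E_0)_I$ is independent of $Y^\circ$. For a unit vector $x\in\mathbb R^I$, the vector $y=(E_0)_I^\top x$ has independent centered entries with variance $v$ and bounded $\psi_2$-norm. Lemma D.2 gives
$$\Pr\big(\kappa\,y^\top\Psi y>1-2\delta\big)\le2e^{-c'n},$$
where $c'>0$ does not depend on $n$, $I$, $i$ or $x$. Take a union bound over a $\delta$-net of the unit sphere of $\mathbb R^I$, and then over $I$ and $i$. There are $\exp(O(n^\beta\log n))$ events in total. With probability tending to one, for all $I$ and $i$,
$$\sqrt\kappa\,\|(E_0)_I\Psi^{1/2}\|_2\le\frac{\sqrt{1-2\delta}}{1-\delta}\le1 .$$
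For $w\in\mathrm{span}(w_i,\dots,w_d)$, this says that $\kappa\|(E_0)_Iw\|^2\le\lambda\|w\|^2-\|Y^\circ w\|^2$. Equivalently, $\|Y^\kappa w\|^2\le\lambda\|w\|^2$. The Courant–Fischer theorem gives (11).

**Conclusion**: Let $\Lambda$ be the diagonal matrix that multiplies the rows in $I$ by $\sqrt\kappa$. Since $C_1=EVV^\top$,
$$G_1+(\kappa-1)\|(C_1)_I\|_F^2=\|\Lambda EVV^\top\|_F^2\le\|\Lambda E\|_{(k)}^2 .$$
By Lemma B.1, $\|E-Y\|_{(k)}=o(\nu)$. Also, $\|S_I\|_F^2\le n^\beta d\,\|S\|_{\max}^2=o(\nu^2)$. Hence $\|\Lambda E-Y^\kappa\|_{(k)}=o(\nu)$ uniformly in $I$. Using (11) and $\sigma_i(Y^\circ)\le\sigma_i(Y)$,
$$\|\Lambda E\|_{(k)}^2\le\|Y\|_{(k)}^2+\epsilon kn+o(\nu^2)=G_1+\epsilon kn+o(\nu^2).$$
Therefore $(\kappa-1)\|(C_1)_I\|_F^2\le\epsilon kn+o(\nu^2)$. Since $\epsilon$ is arbitrary and $\kappa$ does not depend on it, (10) follows. ∎

### C.4 Proofs of the Corollaries

**Cor. 4.4**: Here $E=E_0$, and Lemma D.3 gives $G_1=(1+o(1))kv(\sqrt n+\sqrt d)^2$. The first claim follows from Thms. 4.2 and 4.3.

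In an optimal codebook, each codeword is the conditional mean of its cell. Hence $\mathbb E\,e(z)=0$ and $\mathbb E[q(z)e(z)]=0$. For Gaussian $z$, one has $\mathbb E[z\,\mathbf 1\{z>\tau\}]=\sigma^2f(\tau)$, so (1) gives $\mathbb E[z\,q(z)]=\sigma^2(1-p)$. It follows that $\sigma^2p=\mathbb E[z\,e(z)]=v$.

The optimal $N$-point codebook for a Gaussian is unique [16]. Every nontrivial translate of it therefore has distortion above $v$, which is the hypothesis of Thm. 4.2(ii). ∎

**Cor. 4.5**: One has $\|S\|_{\max}=O(n^{-1/2}\log n)$, so the three theorems apply conditionally on $u,w$. Let $S_0=S/\theta$ and $g(x)=(x^2-\theta_*^2)_+^2/x^2$. For fixed $|s|<\theta$, Lemmas B.1 and D.4 give
$$\|E+psS_0\|_{(k)}^2=kv\big(\sqrt n+\sqrt d\big)^2+p^2\sqrt{nd}\;g(\theta+s)+o(n). \tag{12}$$
At $s=0$ the left side is $G_1$, and dividing by $p$ gives the optimal gain.

If $C$ attains this gain up to $o(n)$, then (8) gives $2\langle E,pC\rangle-\|pC\|_F^2=G_1+o(n)$. Since $C$ has rank at most $k$,
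$$\|E+psS_0\|_{(k)}^2\ge2\langle E+psS_0,\,pC\rangle-\|pC\|_F^2=G_1+2p^2s\langle S_0,C\rangle+o(n).$$
Comparing with (12),
$$2s\,\frac{\langle S_0,C\rangle}{\sqrt{nd}}\le g(\theta+s)-g(\theta)+o(1).$$
The function $g$ is differentiable on $(0,\infty)$. Letting $s\to0$ from both sides shows that $\langle S_0,C\rangle/\sqrt{nd}$ tends to $g'(\theta)/2=\theta(1-\theta_*^4/\theta^4)_+$. The stated limit follows from $\|S\|_F^2=\theta^2\sqrt{nd}$.

Finally, $C_T$ lies within $o(\sqrt n)$ of $pm_T\cdot C_1/p$, and $pm_T=1-(1-p)^T$. ∎

## D Auxiliary Results

The following known results are used above. Also used is the fact that the squared $\psi_2$-norm of a sum of independent centered variables is at most an absolute constant times the sum of their squared $\psi_2$-norms [18, Prop. 2.6.1].

**Lemma D.1 (Nets and chaining;** [17, Lemma 3.1], [18, Thm. 8.1.6]**).** *The $n\times d$ matrices with rank at most $k$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{(n+d+1)k}$. By Dudley's inequality, this has the following consequence. Let $X_A$ be indexed by the matrices of rank at most $2k$ with $\|A\|_F\le r$, and suppose $\|X_A-X_{A'}\|_{\psi_2}\le a\|A-A'\|_F$. Then $\sup_A|X_A-X_0|\lesssim ar(\nu+u)$ with probability at least $1-2e^{-u^2}$.*

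**Lemma D.2 (Hanson–Wright;** [18, Thm. 6.2.1]**).** *Let $y$ have independent centered entries with $\psi_2$-norm at most $a$. For an absolute constant $c>0$ and all $s>0$,*
$$\Pr\big(|y^\top\Psi y-\mathbb E\,y^\top\Psi y|>s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{a^4\|\Psi\|_F^2},\frac{s}{a^2\|\Psi\|_2}\Big\}\Big).$$

**Lemma D.3 (Spectrum of an i.i.d. matrix;** [19]**).** *The empirical spectral law of $E_0^\top E_0/(nv)$ converges to the Marchenko–Pastur law $\rho$ with ratio $\gamma$. The largest eigenvalue converges to the upper edge $x_+=(1+\sqrt\gamma)^2$, and*
$$\int\frac{d\rho(x)}{x_+-x}=\frac{1}{\sqrt\gamma\,(1+\sqrt\gamma)}.$$
*Perturbing $E_0$ by a matrix of rank $r$ changes the empirical distribution function by at most $r/d$.*

**Lemma D.4 (Rank-one perturbation;** [20]**).** *Let $u,w$ be as in Cor. 4.5. For fixed $\lambda>0$ and fixed $k$,*
$$\big\|E_0+\lambda(nd)^{1/4}uw^\top\big\|_{(k)}^2=kv\big(\sqrt n+\sqrt d\big)^2+\sqrt{nd}\;\frac{(\lambda^2-v)_+^2}{\lambda^2}+o(n).$$

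## E Limitations and Further Discussions

The analysis concerns nearest rounding to a fixed scalar codebook under a diagonal Hessian. It does not cover the full implementation in [1], which uses lattice codebooks and a dense Hessian. With a dense Hessian, LDLQ feeds each changed rounding decision into later columns, and the entrywise independence used in Lemma 4.6 is lost. For diagonal Hessians other than multiples of the identity, delocalization of $C_1$ is assumed rather than proved.

The constant $1/p$ is proved optimal among delocalized corrections. Over all rank-$k$ corrections, Thm. 4.2(ii) determines only the order of the gain. Whether a correction concentrated on a few rows or columns can improve the constant for Gaussian weights remains open.

Finally, the limits are taken with the codebook fixed, and no convergence rate is claimed. For square matrices with $S=0$ and $H=I$, the root-mean-square entry of $C_1/p$ is about $2\sqrt{kv/n}/p$. Heuristically, the linearization needs this to be small compared with a quantization step, that is, $k/n\ll p^2$. Table 1 should therefore not be read as a prediction for the ranks used in practice, especially at three or four bits.
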